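\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\nf}{\mathit{not}\;}
\newcommand{\rif}{\leftarrow}
\newcommand{\ra}{\mathit{atoms}}
\newcommand{\cn}[1]{\mathit{Cn}(#1)}
\newcommand{\UE}{\mathsf{UEOPL}}
\newcommand{\PUE}{\mathsf{PromiseUEOPL}}
\newcommand{\Rule}{\mathit{rule}}
\newcommand{\holds}{\mathit{holds}}

\title{Evaluating Determinate Logic Programs is\\ PromiseUEOPL-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Turner showed that order-consistent logic programs are ``cumulative'' in a
strong sense: adding a consequence as a fact leaves the answer sets as they
were. For finite order-consistent programs, an answer set can also be found in
polynomial time. We determine how much of this tractability is due to
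cumulativity itself. Call a finite normal program ``determinate'' if it has
exactly one answer set whichever facts are added to it. Equivalently, under
every set of added facts it is cumulative in Turner's sense and has at most one
answer set. We show that computing the answer set for a determinate program is
complete for the promise version of the class Unique End of Potential Line
(UEOPL). On ordered databases, determinate Datalog programs with negation
express exactly the Boolean queries that reduce in polynomial time to that
promise class. If cumulativity is dropped, or if two answer sets are allowed,
finding an answer set becomes NP-hard under randomized reductions.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The answer set semantics of normal logic programs (Gelfond and Lifschitz 1988)
has two well-known drawbacks. Finding an answer set is NP-hard (Marek and
Truszczy\'nski 1991). And cautious monotonicity fails, so that a consequence
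cannot safely be stored as a fact and reused (Dix 1991). The standard remedies
remove both drawbacks at once. This is true of stratification, and of passing
to the well-founded semantics (Van Gelder, Ross and Schlipf 1991). It is also
true of order-consistency, which for finite programs forbids dependency cycles
through an odd number of negations. Such a program has an answer set (Fages
1994), one can be found in polynomial time (Papadimitriou and Yannakakis 1997),
and adding a consequence does not change the answer sets (Turner 2001).

Is the freedom to reuse consequences what makes these programs easy? To state
the question, we take the conclusion of Turner's theorem as a hypothesis. All
programs in this paper are finite and normal. For a set $A$ of atoms of a
program~$P$, let $P+A$ be the \emph{augmentation} $P\cup\{a\rif{} : a\in A\}$.
Call $P$ \emph{uniformly cumulative} if, for every $A$ and every
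consequence~$a$ of $P+A$, programs $P+A$ and $P+(A\cup\{a\})$ have the same
answer sets. Facts do not affect order-consistency, so every order-consistent
program is uniformly cumulative.

Call $P$ \emph{determinate} if each of its augmentations has exactly one answer
set. Stratified programs are determinate. So is the following program, although
it is not order-consistent and its well-founded model leaves both atoms
undefined.
\begin{align*}
 & a \rif b\\
 & a \rif \nf b\\
 & b \rif \nf a
\end{align*}
The answer set is $\{a,b\}$ if $b$ is among the added facts, and $\{a\}$
otherwise. Determinacy is the single-answer-set case of uniform cumulativity.

\begin{proposition}\label{prop:determinate}
A program is determinate if and only if it is uniformly cumulative and none of
its augmentations has more than one answer set.
\end{proposition}

Our main result gives the exact complexity of this case. It involves the class
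$\UE$ of total search problems, and its promise version $\PUE$, introduced by
Fearnley, Gordon, Mehta and Savani (2020). Among the problems in $\UE$ are
simple stochastic games, unique sink orientations of cubes, and the P-matrix
linear complementarity problem.

\begin{theorem}[Completeness Theorem]\label{thm:complete}
Computing the answer set for a program that is promised to be determinate is
$\PUE$-complete. Finding, for an arbitrary program, either an answer set or a
certificate that it is not determinate (a ``fork'' or ``gap,'' as defined in
Section~\ref{sec:gaps}) is $\UE$-complete. Both claims hold even if no rule has
more than $13$ subgoals.
\end{theorem}

So the problem is not NP-hard unless $\mathsf{NP}=\mathsf{coNP}$, this being
true of every total search problem in NP (Megiddo and Papadimitriou 1991). On
the other hand, no polynomial-time refinement of the well-founded semantics can
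evaluate all determinate programs, unless all of $\PUE$ is solvable in
polynomial time. Under the same proviso, determinate programs cannot be
translated in polynomial time into equivalent order-consistent ones. There is
cryptographic evidence that $\PUE$ is hard (Bitansky, Paneth and Rosen 2015;
Hub\'a\v{c}ek and Yogev 2017).

Neither condition in Proposition~\ref{prop:determinate} can be omitted from the
upper bound.

\begin{theorem}[Sharpness Theorem]\label{thm:sharp}
Finding an answer set is NP-hard for uniformly cumulative programs. It is
NP-hard under randomized reductions for
\begin{itemize}
\item uniformly cumulative programs whose augmentations have at most two answer
sets, and for
\item consistent programs whose augmentations have at most one answer set.
\end{itemize}
\end{theorem}

The Completeness Theorem also tells us what can be expressed by a fixed
function-free program with variables that is determinate over every ordered
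database. For stratified programs the answer is polynomial time (see Dantsin,
Eiter, Gottlob and Voronkov 2001). For determinate programs we have the
following result, whose terms are defined in Section~\ref{sec:datalog}.

\begin{theorem}[Expressiveness Theorem]\label{thm:express}
A Boolean query on ordered databases is definable by a determinate Datalog
program with negation if and only if it reduces in polynomial time to the
promise version of Unique End of Potential Line.
\end{theorem}

Cumulativity was introduced as a condition on abstract consequence relations
(Gabbay 1985; Kraus, Lehmann and Magidor 1990). That it follows from uniqueness
of extensions is familiar in default reasoning (see Zhang 2002). The closest
complexity results for logic programs concern consistency under all added
facts, studied by Papadimitriou and Yannakakis (1997) and by Alviano, Faber and
Woltran (2014). The latter authors show that this property is
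$\Pi^p_2$-complete for normal programs, and that the usual reasoning tasks can
all be embedded in programs that have it. We will see that recognizing
determinate programs is only coNP-complete.

Our upper bound uses two known ideas. Harsha, Mitropolsky and Rosen (2023)
showed that downward self-reducible total problems can be solved by local
search. Bennett's (1989) pebble game was used to make such a search reversible
by Bitansky et al.\ (2015), Hub\'a\v{c}ek and Yogev (2017) and Fearnley et al.\
(2020). Our lower bound starts from the complete problem of Fearnley et al., in
which uniqueness is promised only when a \emph{prefix} of the variables is
fixed. They identify the passage from prefixes to arbitrary sets of variables
as the obstacle to proving unique sink orientations hard. We overcome the
corresponding obstacle for logic programs, and make no claim about unique sink
orientations.

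In outline, the proof of the Completeness Theorem runs as follows. By
cumulativity, the answer set for $P+A$ is either $A$ itself or the answer set
for an augmentation with one more fact. This recursion yields the upper bound.
The difficulty in the lower bound is that \emph{any} atom may be added as a
fact, including the atoms with which the program checks a proposed solution. So
we give the program a series of spare memories. When the added facts conflict
with the solution in one memory, the solution is written in one of two memories
at the next level, chosen according to its next bit. Facts added to that memory
are then read as an instruction to fix that bit. Thus facts that corrupt $j$
levels also fix a prefix of length~$j$, and when the spare memories run out
there is nothing left to solve.

\section{Normal Logic Programs}\label{sec:programs}

A \emph{subgoal} is an atom $b$ or a negated atom $\nf b$, and a \emph{body} is
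a finite list of subgoals. A \emph{rule} has the form $a\rif B$, where the
\emph{head}~$a$ is an atom and $B$ is a body. A \emph{program} is a finite set
of rules. We write $\ra(P)$ for the set of atoms that occur in~$P$.

A body \emph{holds} in a set $X$ of atoms if $X$ contains all of its unnegated
atoms and none of its negated ones. The set $X$ \emph{satisfies} $P$ if it
contains the head of every rule of $P$ whose body holds in~$X$. The
\emph{reduct} $P^X$ results from deleting each rule that negates an atom
of~$X$, and then deleting all negated subgoals from the other rules. The atoms
\emph{derivable} in $P^X$ are the members of the least set that
satisfies~$P^X$.

A set $X$ is an \emph{answer set} for $P$ if it satisfies $P$ and all of its
atoms are derivable in~$P^X$. This can be checked in polynomial time. A program
with an answer set is \emph{consistent}. The \emph{consequences} of $P$ are
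those of its atoms that lie in every answer set, and they form the
set~$\cn{P}$.

Adding a fact whose atom does not occur in $P$ just adds that atom to each
answer set. This is why we need consider $P+A$ only for $A\subseteq\ra(P)$.
Note that $\ra(P)$ is an answer set for $P+\ra(P)$.

\begin{fact}\label{fact:cut}
If $X$ is an answer set for $P+A$ and $a\in X$, then $X$ is an answer set for
$P+(A\cup\{a\})$.
\end{fact}

Indeed, $X$ satisfies the new rule, and its atoms remain derivable.

\section{Determinate Programs have no Forks or Gaps}\label{sec:gaps}

\begin{proof}[Proof of Proposition~\ref{prop:determinate}]
A determinate program is uniformly cumulative by Fact~\ref{fact:cut}. For the
converse it is enough to show that all augmentations of a uniformly cumulative
program~$P$ are consistent. If not, take a maximal $A\subseteq\ra(P)$ such that
$P+A$ is inconsistent. There is an atom $a\in\ra(P)\setminus A$, and vacuously
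$a\in\cn{P+A}$. So $P+(A\cup\{a\})$ is inconsistent too, contrary to the choice
of~$A$.
\end{proof}

A \emph{fork} of $P$ is a set $A\subseteq\ra(P)$ together with two different
answer sets for $P+A$.

A \emph{sample above} $A$ is a family of sets $X_a$, one for each
$a\in\ra(P)\setminus A$, such that $X_a$ is an answer set for
$P+(A\cup\{a\})$. The \emph{candidates} of the sample are $A$ and the
sets~$X_a$. A \emph{gap} is a set $A$ together with a sample above it, no
candidate of which is an answer set for $P+A$.

Forks and gaps have polynomial size and can be verified in polynomial time.

\begin{lemma}[Gap Lemma]
From a gap at $A$ and an answer set for $P+A$, a fork can be computed in
polynomial time. A program is determinate if and only if it has neither a fork
nor a gap.
\end{lemma}

\begin{proof}
Suppose there is a gap at $A$, and $X$ is an answer set for $P+A$. Then $X$ is
not a candidate. So there is an atom $a\in X\setminus A$, and $X\neq X_a$. By
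Fact~\ref{fact:cut}, $X$ and $X_a$ form a fork at $A\cup\{a\}$.

It follows that a determinate program, which has no fork, has no gap either.
Conversely, if $P$ has no fork and is not determinate, take a maximal $A$ such
that $P+A$ is inconsistent. There is a sample above~$A$, and it gives a gap.
\end{proof}

The problem \textsc{Evaluation} is this: given a program $P$, find an answer
set for~$P$, a fork or a gap. By the Gap Lemma, one of these always exists.

\section{Cumulative Programs are not Always Easy}\label{sec:sharp}

Let $\varphi$ be a formula in conjunctive normal form with variables
$x_1,\dots,x_n$, where $n\geq1$. Let $M$ be the set of atoms $p_{i,v}$ for
$1\leq i\leq n$ and $v\in\{0,1\}$. The \emph{record} of an assignment~$x$ is
$R(x)=\{p_{i,x_i} : 1\leq i\leq n\}$. The following bodies are called
\emph{faults}:
\begin{itemize}
\item $\nf p_{i,0},\nf p_{i,1}$, for each $i$;
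\item $p_{i,0},p_{i,1}$, for each $i$;
\item for each clause, the list of the atoms recording that its literals are
false.
\end{itemize}
No fault holds in $X$ if and only if $X\cap M$ is the record of a satisfying
assignment.

We define three programs, using one more atom $e$. Each contains all the rules
\[
 p_{i,v}\rif \nf p_{i,1-v},\ \nf e\,.
\]
In addition, for every fault $F$ and every $p\in M$,
\begin{align*}
 Q_1(\varphi) &\text{ contains } e\rif F,\ \nf e\,,\\
 Q_2(\varphi) &\text{ contains } e\rif p,\ F\,,\\
 Q_3(\varphi) &\text{ contains } e\rif F\,.
\end{align*}

Augment any of these programs by a set $A$. An answer set without $e$ meets
$M$, by the common rules, and so no fault holds in it. Thus the answer sets
without~$e$ are the sets $R(x)$ such that $x$ satisfies $\varphi$ and
$A\subseteq R(x)$. The only possible answer set with~$e$ is $A\cup\{e\}$. It is
an answer set whenever $e\in A$. When $e\notin A$, it is an answer set
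\begin{itemize}
\item never, in the case of $Q_1$;
\item exactly if $A$ is nonempty and some fault holds in $A$, in the case
of~$Q_2$;
\item exactly if some fault holds in $A$, in the case of~$Q_3$.
\end{itemize}

\begin{proof}[Proof of the Sharpness Theorem]
Finding a satisfying assignment for a satisfiable formula is NP-hard. For
formulas with exactly one satisfying assignment it is NP-hard under randomized
reductions (Valiant and Vazirani 1986).

If $\varphi$ has exactly one satisfying assignment, its record is the answer
set for $Q_1(\varphi)$, and no augmentation has two answer sets. This proves
the last claim.

Now let $\varphi$ be satisfiable. Take a new variable $x_0$ and form $\varphi'$
by replacing each clause $C$ with $x_0\vee C$ and $\neg x_0\vee C'$, where $C'$
is $C$ with every literal complemented. The satisfying assignments
of~$\varphi'$ are those of $\varphi$, extended by $x_0=0$, together with their
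complements. Let $Q=Q_2(\varphi')$. Every answer set for $Q$ yields a
satisfying assignment for~$\varphi$. We check that $Q$ is uniformly cumulative.

If $A=\emptyset$, then $Q+A$ has two disjoint answer sets, and so no
consequences. If $e\in A$, or if $A$ is the record of a satisfying assignment,
then $A$ is the only answer set. In all other cases $e\notin A$ and
$A\cup\{e\}$ is an answer set. If there is another one, then $\cn{Q+A}=A$. If
there is not, then the only consequence outside~$A$ is~$e$, and adding it
leaves $A\cup\{e\}$ as the only answer set.

Finally, if $\varphi$ has exactly one satisfying assignment, then $\varphi'$
has two, and their records are disjoint. A nonempty $A$ is contained in at most
one of these records. So every augmentation of $Q$ has at most two answer sets.
\end{proof}

The third program settles the complexity of recognition. G\"artner and Thomas
(2015) proved an analogous result for unique sink orientations.

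\begin{proposition}
Deciding whether a program is determinate is coNP-complete.
\end{proposition}

\begin{proof}
Membership follows from the Gap Lemma. If $\varphi$ is unsatisfiable, then
$A\cup\{e\}$ is the unique answer set for $Q_3(\varphi)+A$, for every~$A$. If
$x$ satisfies~$\varphi$, then both $\{e\}$ and $R(x)$ are answer sets
for~$Q_3(\varphi)$.
\end{proof}

\section{Potential Lines}\label{sec:lines}

The definitions in this section are from Fearnley et al.\ (2020).

An instance of \textsc{Unique End of Potential Line}, or \textsc{Line} for
short, consists of Boolean circuits for two maps $S$ (successor) and $B$
(predecessor) from $\{0,1\}^k$ to itself, and for a map $\Phi$ (potential) from
$\{0,1\}^k$ to the natural numbers. It is required that $B(0^k)=0^k\neq S(0^k)$
and $\Phi(0^k)=0$. The task is to find a \emph{solution}, namely
\begin{itemize}
\item[(U1)] a point $x$ with $B(S(x))\neq x$,
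\end{itemize}
or one of the following \emph{violations}:
\begin{itemize}
\item[(UV1)] a point $x\neq S(x)$ with $B(S(x))=x$ and
$\Phi(S(x))\leq\Phi(x)$;
\item[(UV2)] a point $x\neq 0^k$ with $S(B(x))\neq x$;
\item[(UV3)] distinct points $x,x'$, neither fixed by $S$, such that
$\Phi(x)=\Phi(x')$ or $\Phi(x)<\Phi(x')<\Phi(S(x))$.
\end{itemize}

All the search problems below have answers of these two kinds. For
\textsc{Evaluation}, the solutions are the answer sets for~$P$, and the
violations are the forks and gaps. The \emph{promise version} of a problem is
its restriction to instances without violations. By the Gap Lemma, the promise
version of \textsc{Evaluation} is the problem of computing the answer set for a
determinate program.

A \emph{reduction} consists of two polynomial-time maps, one carrying instances
forward and the other carrying answers back. It is \emph{promise-preserving} if
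it takes instances without violations to instances without violations. This is
so, in particular, if every violation is carried back to a violation. The class
$\UE$ consists of the total search problems that reduce to \textsc{Line}, and
$\PUE$ consists of the promise problems that reduce to its promise version.

We need one complete problem, \emph{One-Permutation Discrete Contraction}
(\textsc{Opdc}) on the hypercube. We number its coordinates in the reverse of
the original order. An instance consists of circuits for maps
\[
 d_1,\dots,d_n:\{0,1\}^n\to\{\mathit{up},\mathit{down},\mathit{zero}\}\,.
\]
Say that a point $x$ is \emph{settled after} $j$ if $d_i(x)=\mathit{zero}$ for
all $i>j$. A solution is a point settled after~$0$. The violations are
\begin{itemize}
\item[(OV1)] two distinct points that agree in their first $j$ coordinates and
are settled after~$j$;
\item[(OV2)] points $x,x'$ that agree in their first $j-1$ coordinates and are
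settled after~$j$, with $x_j=0$, $d_j(x)=\mathit{up}$, $x'_j=1$ and
$d_j(x')=\mathit{down}$;
\item[(OV3)] a point $x$ settled after $j$, with $x_j=0$ and
$d_j(x)=\mathit{down}$, or with $x_j=1$ and $d_j(x)=\mathit{up}$.
\end{itemize}

\begin{proposition}[Fearnley et al.\ 2020]\label{prop:opdc}
There is a promise-preserving reduction from \textsc{Line} to \textsc{Opdc} on
the hypercube.
\end{proposition}

\section{Determinate Programs can be Evaluated along a Line}\label{sec:upper}

\begin{lemma}[Line Lemma]
There is a promise-preserving reduction from \textsc{Evaluation} to
\textsc{Line}.
\end{lemma}

\begin{proof}
Let $P$ have $n$ atoms, taken in a fixed order. A \emph{node} is a sequence $s$
of distinct atoms of~$P$, and $A_s$ is the set of its members. The
\emph{children} of~$s$ are the nodes that extend it by one atom. The
\emph{root} is the empty sequence. For a node $s$ with children
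$s_1,\dots,s_r$, define a list of nodes by concatenation:
\[
 L(s)=L(s_1)\cdots L(s_r)\;s\;L(s_1)\cdots L(s_r)\,.
\]
Its length $\ell_r$ depends only on $r$, with $\ell_0=1$ and
$\ell_r=2r\ell_{r-1}+1$. Hence $\ell=\ell_n$ has polynomially many bits. Let
$u_1,\dots,u_\ell$ be the list for the root, and let $Z_\tau$ be the set of
nodes that occur an odd number of times among $u_1,\dots,u_\tau$.

The list $L(s)$ contains $s$ once and each child of~$s$ twice, and a child of
$s$ occurs only within copies of~$L(s)$. It follows that
\begin{itemize}
\item $Z_0$ is empty and $Z_\ell$ consists of the root;
\item $Z_{\tau-1}$ and $Z_\tau$ differ only at $u_\tau$, and both contain every
child of~$u_\tau$;
\item every member of $Z_\tau$ other than the root is a child of an initial
segment of~$u_\tau$, so that $|Z_\tau|\leq n^2+1$.
\end{itemize}
Given $\tau$ in binary, we can compute $u_\tau$ and $Z_\tau$ in polynomial
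time, by descending through the definition of $L$ with the help of the
numbers~$\ell_r$.

A \emph{state} is a pair $(\tau,\lambda)$, where $0\leq\tau\leq\ell$ and
$\lambda$ labels each $s\in Z_\tau$ with an answer set for $P+A_s$. Let
$1\leq\tau\leq\ell$. In a state at time $\tau-1$ or~$\tau$, the labels of the
children of $u_\tau$ form a sample above~$A_{u_\tau}$. The first candidate of
this sample that is an answer set for $P+A_{u_\tau}$, if there is one, is
called the \emph{pick}. Draw an edge from $(\tau-1,\lambda)$ to
$(\tau,\lambda')$ if $\lambda$ and $\lambda'$ agree except at~$u_\tau$, and the
one that is defined at $u_\tau$ labels it with the pick.

Each state has at most one outgoing edge and at most one incoming edge, and
these can be computed in polynomial time. Suppose a state at time $\tau-1$ has
no outgoing edge, or a state at time~$\tau$ has no incoming edge, where
$1\leq\tau\leq\ell$. Then either there is no pick, and we have a gap, or
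$u_\tau$ has a label different from the pick, and we have a fork.

Encode a state by writing $\tau$ in binary, then the labels in a fixed order,
then zeros up to a common length~$k$. The only state at time~$0$ has
code~$0^k$. Let $S$ follow the outgoing edge, and let $B$ follow the incoming
edge backward. Each of them fixes its argument if there is no such edge, or if
the argument is not a code. Let $\Phi$ be $\tau$ on states and $0$ elsewhere.
Since $A_{u_1}=\ra(P)$, the first pick exists, and so $S(0^k)\neq0^k$. We have
an instance of \textsc{Line}.

An answer of type (U1) is a state without an outgoing edge. If its time
is~$\ell$, the label of the root is an answer set for~$P$. Otherwise we obtain
a fork or a gap. There are no answers of type (UV1). An answer of type (UV2) is
a state at a positive time without an incoming edge, and gives a fork or a gap.
Every edge raises the potential by exactly one, so an answer of type (UV3)
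consists of two different states at the same time. They label some node
differently, which gives a fork. Thus violations are carried back to
violations.
\end{proof}

\section{Tournaments}\label{sec:tournaments}

It is convenient to remove the circuits from \textsc{Opdc} before turning it
into a program.

A \emph{tournament} is a nonempty list $z_1,\dots,z_m$ of Boolean tests on
strings $y\in\{0,1\}^m$. Each test reads at most three specified bits of~$y$
and is given by its truth table. Let $\sigma$ be a binary string of length
$j\leq m$. We say that $y$ \emph{wins}~$\sigma$ if $\sigma$ is a prefix of~$y$
and $y$ passes $z_i$ for every $i>j$. So a string of length~$m$ wins itself.
For $j<m$, the winners of $\sigma$ are those winners of $\sigma0$ and of
$\sigma1$ that pass~$z_{j+1}$.

A solution to the problem \textsc{Tournament} is a winner of the empty string.
There are two kinds of violation:
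\begin{itemize}
\item a \emph{double win} consists of two different winners of one
string~$\sigma$;
\item a \emph{double loss} consists of a winner of $\sigma0$ and a winner
of~$\sigma1$, neither of which wins~$\sigma$.
\end{itemize}

\begin{lemma}[Tournament Lemma]
There is a promise-preserving reduction from \textsc{Line} to
\textsc{Tournament}.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:opdc} we may start from an instance of \textsc{Opdc}
on $\{0,1\}^n$. Build a circuit with inputs $y_1,\dots,y_n$ and gates
$y_{n+1},\dots,y_m$, each computed from at most two earlier bits, such that for
each $i\leq n$ some gate $y_{o(i)}$ has value~$1$ exactly if
$d_i(y_1,\dots,y_n)=\mathit{zero}$. For $i\leq n$, let $z_i$ test that
$y_{o(i)}=1$. For $i>n$, let $z_i$ test that $y_i$ is the correct value of its
gate, given the bits from which that gate is computed.

A string $\sigma$ of length at least $n$ has exactly one winner, obtained by
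evaluating the remaining gates in order. So no violation occurs at such
a~$\sigma$. If $\sigma$ has length $j\leq n$, its winners are the correct
computations on those inputs that extend $\sigma$ and are settled after~$j$.
Hence a winner of the empty string gives a solution, and a double win gives a
violation (OV1). A double loss at a string of length $j-1<n$ gives points
$x,x'$ that extend it and are settled after~$j$, with $x_j=0$, $x'_j=1$, and
neither $d_j(x)$ nor $d_j(x')$ equal to $\mathit{zero}$. Either one of them is
a violation (OV3), or together they are a violation (OV2).
\end{proof}

\section{Programs for Tournaments}\label{sec:construction}

Fix a tournament $z_1,\dots,z_m$. We construct a program $P$ and describe the
answer sets for all of its augmentations.

A \emph{block} is a pair $\beta=(j,b)$ with $1\leq j\leq m$ and $b\in\{0,1\}$,
or the pair $(0,0)$. Its first component is its \emph{level}. The atoms of $P$
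are an atom~$e$ and, for each block $\beta$ of level~$j$, a \emph{flag}
$t_\beta$ and the members of a \emph{memory}
\[
 M_\beta=\{p^\beta_{i,v} : j<i\leq m,\ v\in\{0,1\}\}\,.
\]
The \emph{record} in $\beta$ of a string $y\in\{0,1\}^m$ is
\[
 R_\beta(y)=\{p^\beta_{i,y_i} : j<i\leq m\}\,.
\]
The first $j$ bits of $y$ will be recorded by flags. For a string $\sigma$ of
length~$j$, let
\[
 T(\sigma)=\{t_{0,0},t_{1,\sigma_1},\dots,t_{j,\sigma_j}\}\,,
\]
and let $\beta(\sigma)$ be the block of the last of these flags. We write $N_j$
for the body $\nf t_{j,0},\nf t_{j,1}$ if $1\leq j\leq m$, and for the empty
body if $j>m$.

Let $\beta$ be a block of level $j$. Its \emph{faults} are the following
bodies, for $j<i\leq m$:
\begin{itemize}
\item $\nf p^\beta_{i,0},\nf p^\beta_{i,1}$\,;
\item $p^\beta_{i,0},p^\beta_{i,1}$\,;
\item for each assignment $\pi$ to the bits read by $z_i$ that fails~$z_i$, the
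body with one subgoal for each such bit~$k$, namely $t_{k,\pi(k)}$ if
$k\leq j$, and $p^\beta_{k,\pi(k)}$ if $k>j$.
\end{itemize}
A block of level $m$ has an empty memory and no faults.

Faults of the first two kinds say that the memory does not hold a record. Those
of the third kind say that the recorded string fails a test. So we have the
following.

\begin{fact}\label{fact:fault}
Let $\sigma$ have length $j$, and let $\beta=\beta(\sigma)$. Suppose the flags
of level at most~$j$ in $X$ are exactly those of $T(\sigma)$. Then no fault of
$\beta$ holds in~$X$ if and only if $X\cap M_\beta=R_\beta(y)$ for some winner
$y$ of~$\sigma$.
\end{fact}

Next let $\beta$ have level $j<m$, and let $\gamma=(j+1,c)$. The
\emph{mismatches} for $\beta$ and~$\gamma$ are the bodies
\begin{itemize}
\item $p^\beta_{j+1,1-c}$\,;
\item $p^\beta_{i,v},\nf p^\gamma_{i,v}$\,, for $j+1<i\leq m$ and
$v\in\{0,1\}$.
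\end{itemize}
There is also one \emph{pass} for each assignment $\pi$ to the bits read by
$z_{j+1}$ that passes~$z_{j+1}$ and gives bit $j+1$, if it is read, the
value~$c$. This body consists of $t_{k,\pi(k)}$ for each bit $k\leq j$ that is
read, and $\nf p^\gamma_{k,1-\pi(k)}$ for each bit $k>j+1$ that is read.

Mismatches and passes refer to $M_\gamma$ only through negation. This will
allow them to justify the flag $t_\gamma$ before anything in $M_\gamma$ has
been derived. Since $p^\gamma_{i,v}\notin R_\gamma(y)$ exactly if $y_i\neq v$,
their meaning is as follows.

\begin{fact}\label{fact:pass}
Let $\sigma$ have length $j<m$, let $y$ extend $\sigma c$, and let
$\beta=\beta(\sigma)$ and $\gamma=\beta(\sigma c)$. Suppose the set of flags in
$X$ is $T(\sigma c)$, and $X\cap M_\gamma=R_\gamma(y)$. Then some mismatch
holds in~$X$ if and only if $X\cap M_\beta\not\subseteq R_\beta(y)$, and some
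pass holds in~$X$ if and only if $y$ passes~$z_{j+1}$.
\end{fact}

Program $P$ consists of the following rules.
\begin{align}
 t_{0,0} &\rif \label{r:start}\\
 t_\beta &\rif p^\beta_{i,v} \label{r:touch}\\
 e &\rif t_{j,0},\ t_{j,1} \qquad (1\leq j\leq m) \label{r:both}\\
 e &\rif t_{j+1,b},\ N_j \qquad (1\leq j<m) \label{r:hole}\\
 p^\beta_{i,v} &\rif t_\beta,\ \nf p^\beta_{i,1-v},\ N_{j+1},\ \nf e
   \label{r:fill}\\
 e &\rif t_\beta,\ F,\ N_{j+1},\ \nf e \label{r:check}\\
 t_\gamma &\rif t_\beta,\ F,\ G,\ W,\ \nf t_{j+1,1-c},\ N_{j+2},\ \nf e
   \label{r:open}
\end{align}
In (\ref{r:touch}) and (\ref{r:fill})--(\ref{r:open}), $\beta$ is any block,
$j$ is its level, $p^\beta_{i,v}$ ranges over $M_\beta$, and $F$ ranges over
the faults of~$\beta$. In (\ref{r:open}) we require $j<m$; here
$\gamma=(j+1,c)$ for $c\in\{0,1\}$, and $G$ and $W$ range over the mismatches
and the passes for $\beta$ and~$\gamma$. There are $O(m^3)$ rules, and each has
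at most $1+3+2+3+1+2+1=13$ subgoals.

For $A\subseteq\ra(P)$, let $A^\circ$ be the closure of $A$ under
(\ref{r:start}) and~(\ref{r:touch}):
\[
 A^\circ=A\cup\{t_{0,0}\}\cup\{t_\beta : A\cap M_\beta\neq\emptyset\}\,.
\]
We say that $A$ \emph{fixes} the string $\sigma$ if $e\notin A$ and the set of
flags in $A^\circ$ is~$T(\sigma)$. If $A$ fixes no string, it is
\emph{spoiled}.

Suppose $A$ fixes a string $\sigma$ of length $j$, and $y$ wins~$\sigma$. With
$\beta=\beta(\sigma)$, define
\[
 X(A,y)=
 \begin{cases}
  A^\circ\cup R_\beta(y) & \text{if } A\cap M_\beta\subseteq R_\beta(y),\\
  A^\circ\cup\{t_\gamma\}\cup R_\gamma(y) &
    \text{otherwise, where } \gamma=(j+1,y_{j+1}).
 \end{cases}
\]
In the second case $M_\beta$ is nonempty, so $j<m$ and $\gamma$ is a block. In
both cases $y$ can be read off $X(A,y)$, from the flags and the memory of the
last flagged block.

\begin{lemma}[Memory Lemma]
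Let $A\subseteq\ra(P)$.
\begin{itemize}
\item[(a)] If $A$ is spoiled, then $A^\circ\cup\{e\}$ is the unique answer set
for $P+A$.
\item[(b)] If $A$ fixes $\sigma$, then every answer set for $P+A$ is $X(A,y)$
for some winner $y$ of~$\sigma$.
\item[(c)] If $A$ fixes $\sigma$ and $y$ wins $\sigma$, then either $X(A,y)$ is
an answer set for $P+A$, or $A\cap M_{\beta(\sigma)}$ is the record of a winner
of $\sigma$ other than~$y$.
\end{itemize}
\end{lemma}

\begin{proof}
Observe that a set of flags containing $t_{0,0}$ has the form $T(\rho)$ if and
only if no body of (\ref{r:both}) or~(\ref{r:hole}) holds in it.

Consider first a set $X$ with $e\in X$. The reduct contains no rule coming from
(\ref{r:fill})--(\ref{r:open}), so the derivable atoms are those of $A^\circ$
and possibly~$e$. Thus $X$ can be an answer set only if $X=A^\circ\cup\{e\}$.
This set is an answer set exactly if $e\in A$ or some body of (\ref{r:both})
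or~(\ref{r:hole}) holds in~$A^\circ$, that is, exactly if $A$ is spoiled.

To finish (a) and (b), let $X$ be an answer set for $P+A$ with $e\notin X$. We
show that $A$ fixes some string, and that $X=X(A,y)$ for a winner $y$ of that
string.

We have $A^\circ\subseteq X$. By (\ref{r:both}) and~(\ref{r:hole}), the set of
flags in $X$ is $T(\rho)$ for some~$\rho$. Let $\delta=\beta(\rho)$. We claim
that $X$ and $A^\circ$ agree on $\{t_\beta\}\cup M_\beta$ for every block
$\beta\neq\delta$. If $t_\beta\notin X$, then by (\ref{r:touch}) neither set
contains any of these atoms. If $t_\beta\in X$ and $\beta$ has level~$j$, then
$X$ contains a flag of level $j+1$. Every rule (\ref{r:fill}) with head
in~$M_\beta$, and every rule (\ref{r:open}) with head~$t_\beta$, has $N_{j+1}$
in its body and is therefore deleted in forming the reduct. So
$X\cap M_\beta=A\cap M_\beta$, and $t_\beta$, being derivable, belongs
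to~$A^\circ$. This proves the claim.

By (\ref{r:check}), no fault of $\delta$ holds in $X$. So by
Fact~\ref{fact:fault} there is a winner $y$ of~$\rho$ with
$X\cap M_\delta=R_\delta(y)$, and then
\[
 X=A^\circ\cup\{t_\delta\}\cup R_\delta(y)\,.
\]

If $t_\delta\in A^\circ$, then $A$ fixes $\rho$ and
$A\cap M_\delta\subseteq R_\delta(y)$, so that $X=X(A,y)$.

If $t_\delta\notin A^\circ$, then $\rho$ has the form $\sigma c$, the set $A$
fixes~$\sigma$, and $A\cap M_\delta=\emptyset$. Atoms of $M_\delta$ can then be
derived only by~(\ref{r:fill}), after~$t_\delta$. So $t_\delta$ is not first
derived by~(\ref{r:touch}). It is derived by a rule~(\ref{r:open}) whose body
holds in~$X$, and the block $\beta$ of that rule must be~$\beta(\sigma)$. By
Fact~\ref{fact:pass}, $y$ wins~$\sigma$, and
$A\cap M_\beta=X\cap M_\beta\not\subseteq R_\beta(y)$. Again $X=X(A,y)$.

We turn to (c). Let $\beta=\beta(\sigma)$ and $X=X(A,y)$, and assume that
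$A\cap M_\beta$ is not the record of a winner of $\sigma$ other than~$y$. The
set of flags in $X$ is $T(\rho)$, where $\rho$ is $\sigma$ in the first case of
the definition, and $\sigma$ followed by the next bit of~$y$ in the second. Let
$l$ be the length of~$\rho$, and let $\delta=\beta(\rho)$. Then $y$ wins~$\rho$
and $X\cap M_\delta=R_\delta(y)$. By Fact~\ref{fact:fault}, no fault of
$\delta$ holds in~$X$.

We check that $X$ satisfies $P+A$. It contains $A$ and satisfies
(\ref{r:start})--(\ref{r:hole}). A body of (\ref{r:fill}) or~(\ref{r:check})
can hold in $X$ only for the block~$\delta$. For (\ref{r:fill}) the head is
then in $R_\delta(y)$, and for (\ref{r:check}) the body fails because no fault
of $\delta$ holds. Suppose a body of (\ref{r:open}) holds in~$X$, and let $j$
be the level of its first flag. Then $j\leq l$, and $N_{j+2}$ gives
$j\geq l-1$. We cannot have $j=l$, since no fault of $\delta$ holds. So
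$j=l-1$, and the subgoal $\nf t_{l,1-c}$ shows that the head is~$t_\delta$,
which is in~$X$.

It remains to derive the atoms of $X$ in the reduct. Those of $A^\circ$ are
derivable, and once $t_\delta$ is derived, so is $R_\delta(y)$,
by~(\ref{r:fill}). In the first case of the definition, $t_\delta\in A^\circ$
and we are done. In the second, $X\cap M_\beta=A\cap M_\beta$ is not contained
in $R_\beta(y)$. By our assumption it is then not the record of any winner
of~$\sigma$. By Fact~\ref{fact:fault}, some fault $F$ of~$\beta$ holds in~$X$.
By Fact~\ref{fact:pass}, so do some mismatch $G$ and some pass $W$ for $\beta$
and~$\delta$. Hence the whole body of the corresponding rule~(\ref{r:open})
holds in~$X$. Its unnegated subgoals are flags in $T(\sigma)$ or atoms of
$X\cap M_\beta$, and so belong to~$A^\circ$. Therefore $t_\delta$ is derivable.
\end{proof}

\section{Proof of Completeness Theorem}\label{sec:proof}

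\begin{quote}
\noindent\textit{Restatement of Theorem~\ref{thm:complete}.}
There are promise-preserving reductions in both directions between
\textsc{Evaluation} and \textsc{Line}. The reduction to \textsc{Evaluation}
produces only rules with at most $13$ subgoals.
\end{quote}

\begin{proof}
One direction is the Line Lemma. For the other, by the Tournament Lemma, it
suffices to reduce \textsc{Tournament} to \textsc{Evaluation}. Map a tournament
to the program $P$ of Section~\ref{sec:construction}. There are three kinds of
answer to carry back.

Suppose we are given an answer set for $P$. The empty set fixes the empty
string. So by part~(b) of the Memory Lemma we can read off a winner of the
empty string.

Suppose we are given a fork at $A$. By part~(a), $A$ fixes some~$\sigma$. By
part~(b), the two answer sets are $X(A,y)$ and $X(A,y')$ for winners $y,y'$
of~$\sigma$. These must be different, so we have a double win.

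Suppose we are given a gap at $A$. If we can produce an answer set for $P+A$,
then the Gap Lemma gives a fork, and so a double win. If $A$ is spoiled,
part~(a) supplies such an answer set. So let $A$ fix a string $\sigma$ of
length~$j$. It is now enough to find a winner of~$\sigma$, since by part~(c) we
then have either an answer set for $P+A$ or a second winner.

If $j=m$, then $\sigma$ itself is a winner. If $j<m$, then for each
$c\in\{0,1\}$ the flag $t_{j+1,c}$ is not in~$A$, and $A\cup\{t_{j+1,c}\}$
fixes~$\sigma c$. The sample of the gap includes an answer set for the
augmentation by this set. By part~(b) it yields a winner of~$\sigma c$. Either
one of these two strings wins~$\sigma$, or they form a double loss.

All of these steps take polynomial time. Forks and gaps are carried back to
violations, so the reduction is promise-preserving.
\end{proof}

\section{Proof of Expressiveness Theorem}\label{sec:datalog}

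A \emph{Datalog program with negation} is a finite set $\Pi$ of rules whose
atoms are predicates applied to variables. Some predicates are designated as
\emph{input} predicates and do not occur in heads. An \emph{ordered database}
$D$ interprets the input predicates over a domain $\{0,\dots,d-1\}$ with
$d\geq2$. Among them are predicates for the successor relation and for the
first and last elements, with their standard meanings.

The program $\Pi_D$ is obtained by instantiating $\Pi$ over the domain of~$D$,
deleting the rules with an input subgoal that is false in~$D$, and deleting the
remaining input subgoals. We call $\Pi$ \emph{determinate} if every $\Pi_D$ is.
Such a program, with a distinguished nullary predicate $\mathit{goal}$,
\emph{defines} the Boolean query that asks whether $\mathit{goal}$ belongs to
the answer set for~$\Pi_D$.

We use two known results. Call $\Pi$ \emph{semipositive} if it negates only
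input predicates.

\begin{proposition}[Papadimitriou 1985; see Dantsin et al.\ 2001]
\label{prop:semipositive}
Every relation of fixed arity that can be computed in polynomial time from an
ordered database is computed by some semipositive program.
\end{proposition}

\begin{proposition}[Lifschitz and Turner 1994]\label{prop:split}
Let $U$ be a set of atoms that includes $\ra(P_1)$ and contains no head
of~$P_2$. The answer sets for $P_1\cup P_2$ are the sets $X\cup Y$ such that
$X$ is an answer set for~$P_1$, and $Y$ is an answer set for the program
obtained from $P_2$ by evaluating in~$X$ all subgoals whose atoms belong
to~$U$.
\end{proposition}

\begin{quote}
\noindent\textit{Restatement of Theorem~\ref{thm:express}.}
A Boolean query $q$ on ordered databases is defined by a determinate Datalog
program with negation if and only if there are polynomial-time functions $f$
and~$g$ such that, for every~$D$, $f(D)$ is an instance of \textsc{Line}
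without violations, and $q(D)=g(D,x)$ whenever $x$ is a solution to~$f(D)$.
\end{quote}

\begin{proof}
For a fixed $\Pi$, the program $\Pi_D$ can be computed in polynomial time. So
the ``only if'' part follows from the Line Lemma.

Conversely, suppose $f$ and $g$ are given. By the Completeness Theorem we can
compute from~$D$, in polynomial time, a determinate program $P_D$ with at most
$13$ subgoals per rule, such that $q(D)$ can be computed in polynomial time
from $D$ and the answer set for~$P_D$. For a suitable constant~$k$, name the
atoms of $P_D$ by $k$-tuples of domain elements. For $r+s\leq13$, let
$\Rule_{r,s}$ be the relation that holds of the $k$-tuples
$h,b_1,\dots,b_r,c_1,\dots,c_s$ if $P_D$ contains the rule
\[
 h\rif b_1,\dots,b_r,\nf c_1,\dots,\nf c_s\,.
\]

We build $\Pi$ in three layers. The head predicates of each layer occur in no
earlier layer.

The first layer consists of semipositive programs, given by
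Proposition~\ref{prop:semipositive}, for each relation $\Rule_{r,s}$ and for
its complement $\overline{\Rule}_{r,s}$, together with the rules
\[
 \mathit{bad}\rif\Rule_{r,s}(u),\ \overline{\Rule}_{r,s}(u)\,,
\]
where $u$ is a tuple of distinct variables.

The second layer consists of the following rules, in which
$h,b_1,\dots,c_s$ now stand for $k$-tuples of variables.
\begin{align*}
 \holds(h)\rif{}& \Rule_{r,s}(h,b_1,\dots,b_r,c_1,\dots,c_s),\
   \nf\mathit{bad},\\
 & \holds(b_1),\dots,\holds(b_r),\ \nf\holds(c_1),\dots,\nf\holds(c_s)
\end{align*}

For the third layer, take the algorithm that computes $q(D)$ from $D$ and the
answer set for~$P_D$, with a clock so that it runs in polynomial time on all
inputs. Apply Proposition~\ref{prop:semipositive} to it, treating $\holds$ as
one more input predicate, and call the output predicate~$\mathit{goal}$.

Now fix $D$ and add any set of facts to $\Pi_D$, placing each fact in the layer
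of its predicate. We apply Proposition~\ref{prop:split} one layer at a time.

The first layer has no negation once the input subgoals are evaluated, so it
has exactly one answer set. Added facts can only enlarge this set. It therefore
contains all the intended instances of $\Rule_{r,s}$ and of
$\overline{\Rule}_{r,s}$. So either it contains $\mathit{bad}$, or it gives
every $\Rule_{r,s}$ exactly its intended value. In the former case the second
layer reduces to its added facts. In the latter it reduces to a copy of $P_D$
with added facts. In both cases it has exactly one answer set. The third layer
then reduces to a program without negation, which again has exactly one answer
set. Hence $\Pi_D$ is determinate.

When no facts are added, $\mathit{bad}$ is not derived, and $\holds$ describes
the answer set for~$P_D$. So $\mathit{goal}$ is derived exactly if $q(D)$ is
true.
\end{proof}

\section*{References}

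\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}%
\setlength{\itemsep}{1pt}}

\item Alviano, M., Faber, W. and Woltran, S. (2014). Complexity of
super-coherence problems in ASP. \emph{Theory and Practice of Logic
Programming} 14(3), 339--361.

\item Bennett, C. H. (1989). Time/space trade-offs for reversible computation.
\emph{SIAM Journal on Computing} 18(4), 766--776.

\item Bitansky, N., Paneth, O. and Rosen, A. (2015). On the cryptographic
hardness of finding a Nash equilibrium. In \emph{Proc.\ FOCS 2015}.

\item Dantsin, E., Eiter, T., Gottlob, G. and Voronkov, A. (2001). Complexity
and expressive power of logic programming. \emph{ACM Computing Surveys} 33(3),
374--425.

\item Dix, J. (1991). Classifying semantics of logic programs. In \emph{Proc.\
LPNMR 1991}.

\item Fages, F. (1994). Consistency of Clark's completion and existence of
stable models. \emph{Journal of Methods of Logic in Computer Science} 1,
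51--60.

\item Fearnley, J., Gordon, S., Mehta, R. and Savani, R. (2020). Unique end of
potential line. \emph{Journal of Computer and System Sciences} 114, 1--35.
(Proposition~\ref{prop:opdc} above is contained in Theorem~6 of
arXiv:1811.03841.)

\item Gabbay, D. M. (1985). Theoretical foundations for non-monotonic reasoning
in expert systems. In \emph{Logics and Models of Concurrent Systems}, Springer.

\item G\"artner, B. and Thomas, A. (2015). The complexity of recognizing unique
sink orientations. In \emph{Proc.\ STACS 2015}.

\item Gelfond, M. and Lifschitz, V. (1988). The stable model semantics for
logic programming. In \emph{Proc.\ ICLP/SLP 1988}, 1070--1080.

\item Harsha, P., Mitropolsky, D. and Rosen, A. (2023). Downward
self-reducibility in TFNP. In \emph{Proc.\ ITCS 2023}.

\item Hub\'a\v{c}ek, P. and Yogev, E. (2017). Hardness of continuous local
search: query complexity and cryptographic lower bounds. In \emph{Proc.\ SODA
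2017}.

\item Kraus, S., Lehmann, D. and Magidor, M. (1990). Nonmonotonic reasoning,
preferential models and cumulative logics. \emph{Artificial Intelligence} 44,
167--207.

\item Lifschitz, V. and Turner, H. (1994). Splitting a logic program. In
\emph{Proc.\ ICLP 1994}, 23--37.

\item Marek, W. and Truszczy\'nski, M. (1991). Autoepistemic logic.
\emph{Journal of the ACM} 38(3), 588--619.

\item Megiddo, N. and Papadimitriou, C. H. (1991). On total functions,
existence theorems and computational complexity. \emph{Theoretical Computer
Science} 81(2), 317--324.

\item Papadimitriou, C. H. (1985). A note on the expressive power of Prolog.
\emph{Bulletin of the EATCS} 26, 21--23.

\item Papadimitriou, C. H. and Yannakakis, M. (1997). Tie-breaking semantics
and structural totality. \emph{Journal of Computer and System Sciences} 54(1),
48--60.

\item Turner, H. (2001). Order-consistent programs are cautiously monotonic.
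\emph{Theory and Practice of Logic Programming} 1(4), 487--495.
arXiv:cs/0011042.

\item Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting
unique solutions. \emph{Theoretical Computer Science} 47, 85--93.

\item Van Gelder, A., Ross, K. A. and Schlipf, J. S. (1991). The well-founded
semantics for general logic programs. \emph{Journal of the ACM} 38(3),
620--650.

\item Zhang, G.-Q. (2002). Axiomatic aspects of default inference.
arXiv:cs/0207087.

\end{list}

\end{document}
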